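\documentclass[12pt]{amsart}
\usepackage[letterpaper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\mms}{\mathit{mms}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Ex}{\textsc{Mms-Alloc}}

\begin{document}

\title[A Trichotomy for Maximin Share Allocations]{A Trichotomy for Maximin Share Allocations on Graphs Excluding a 2-Connected Minor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When indivisible goods are the vertices of a graph and bundles must be connected, a maximin share allocation always exists on a tree but may fail to exist on a cycle. Lonc and Truszczynski asked whether deciding existence is NP-hard on cycles, and on which classes of graphs it is easy, NP-complete, or harder. For additive utilities written in binary, we answer the second question for every class defined by excluding one 2-connected minor $H$. If $H$ is a cycle of length at most six, a maximin share allocation always exists. If $H$ is one of five other graphs, deciding existence is NP-complete. For every remaining $H$ it is $\Delta_2^P$-complete. The same three alternatives classify all minor-closed classes that are closed under subdivision, and all classes with 2-connected excluded minors whose circumference is neither 6 nor 7. We also answer the first question. On cycles it is NP-hard even to distinguish instances with a maximin share allocation from those in which some agent must receive at most $3/4$ of her share.
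\end{abstract}

\maketitle

\section{Introduction}

The maximin share of Budish \cite{Bud} is a standard benchmark for dividing indivisible goods among agents with additive utilities. An agent's share is the value she can secure by splitting the goods into as many bundles as there are agents and taking the worst one. An allocation giving everyone her share, an \emph{mms-allocation}, need not exist \cite{KPW}. Bouveret and Lema\^{\i}tre \cite{BL} asked how hard it is to decide whether one does.

Bouveret, Cechl\'arov\'a, Elkind, Igarashi and Peters \cite{BCEIP} placed the goods on the vertices of a graph and required bundles to be connected. They proved that mms-allocations always exist on trees, but not on cycles. Lonc and Truszczynski \cite{LT} showed that deciding existence is in $\Delta_2^P=\mathrm{P}^{\mathrm{NP}}$ on all graphs and in NP on unicyclic graphs. They left two complexity questions open. Is the problem NP-hard on cycles? For which classes of graphs is it in P, NP-complete, or beyond NP?

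Later work does not settle these questions. Greco and Scarcello \cite{GS20} proved that \emph{finding} an mms-allocation is $\mathrm{F}\Delta_2^P$-complete, and remains hard for bounded treewidth. Their hardness holds for identical agents, for whom existence is automatic. Gupta and Seetharaman \cite{GS26} proved that deciding existence is $\Delta_2^P$-complete without connectivity constraints, that is, on complete graphs. Bla\v{z}ej, D\k{e}bski, Lonc, Piecyk and Rz\k{a}\.zewski \cite{BDLPR} obtained approximate guarantees on cacti and several other classes. Our contributions are the following.

\smallskip\noindent
1. We classify the problem on $H$-minor-free graphs for every 2-connected graph $H$ (Theorem~\ref{thm:H}):
\begin{center}
\begin{tabular}{|l|l|}
\hline
$H$ & deciding existence\\ \hline
$C_3,\ C_4,\ C_5,\ C_6$ & the answer is always yes\\
$K_{2,3},\ K_{2,4},\ K_{1,1,2},\ K_{1,1,3},\ K_{1,1,4}$ & NP-complete\\
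every other 2-connected graph & $\Delta_2^P$-complete\\ \hline
\end{tabular}
\end{center}
Theorem~\ref{thm:class} gives such a trichotomy for all minor-closed classes closed under subdivision, and for all classes with 2-connected excluded minors whose circumference is neither 6 nor 7. In particular, the problem is NP-complete on cacti and outerplanar graphs, and $\Delta_2^P$-complete on series-parallel and planar graphs.

\smallskip\noindent
2. The first row of the table extends the theorem on trees: mms-allocations exist on every graph with no cycle longer than five (Theorem~\ref{thm:exist}). This is sharp, as a graph whose longest cycle has length six gives a counterexample.

\smallskip\noindent
3. We show that the problem is NP-complete on cycles, already with utilities in $\{0,1,2,3\}$ (Theorem~\ref{thm:cycle}). Lonc and Truszczynski conjectured that $3/4$ of the share can always be guaranteed on a cycle. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm guarantees more, even on instances that have an exact mms-allocation.

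\smallskip
Some ingredients come from earlier work. Reducing a graph from its ends inwards is the method of \cite{BCEIP,BDLPR}. What we add is that the bundles of agents who have been served stay undecided until later. Our gadgets start from counterexamples in \cite{LT} and from the perturbation technique of \cite{KPW}. Letting one agent's share encode a lexicographic optimum is also the mechanism of \cite{GS26}.

\section{Definitions and Basic Observations}

Graphs are finite and simple, and graphs of goods are connected. Let $G=(V,E)$ be a graph of goods. A \emph{utility function} $u$ gives each vertex a non-negative value and is extended to sets additively. A \emph{bundle} is a set of vertices that is empty or induces a connected subgraph. An \emph{$n$-split} is a sequence of $n$ disjoint bundles covering $V$, and
\[
\mms^{(n)}(G,u)=\max_{P_1,\dots,P_n}\ \min_j u(P_j),
\]
where the maximum is over $n$-splits. For agents with utility functions $u_1,\dots,u_n$, an \emph{mms-allocation} is an $n$-split with $u_i(P_i)\ge\mms^{(n)}(G,u_i)$ for all $i$. For a class $\cG$ of graphs, $\Ex(\cG)$ is the problem of deciding whether an mms-allocation exists, given a connected graph in $\cG$ and $n$ utility functions with rational values written in binary.

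Disjoint non-empty bundles can always be enlarged to a split, by repeatedly adding an uncovered vertex to an adjacent bundle. So in both definitions it is enough to consider disjoint bundles that need not cover $V$. We use this without further comment.

We often give each agent a positive \emph{threshold}, which is $1$ unless stated otherwise. She \emph{accepts} a bundle if its value to her is at least her threshold. A set of agents can be \emph{served} in a subgraph if its members can be given disjoint bundles of that subgraph which they accept.

A minor-closed class is \emph{addable} if all its minimal excluded minors are 2-connected. Such a class contains all forests, and it contains a graph if and only if it contains all its blocks. The \emph{circumference} of a class is the supremum of the lengths of cycles in its members.

Two special graphs appear in our results. The \emph{crossed ladder} $L_t$ has layers $0,1,\dots,t$, each consisting of two vertices, and two vertices are adjacent when they lie in consecutive layers. The graph $\Gamma$ has nine vertices $x_i,a_i,b_i$ ($i=1,2,3$, indices modulo $3$), and each of $a_i,b_i$ is adjacent to $x_i$ and $x_{i+1}$. It is bipartite with one side of size three, so it has no cycle longer than six.

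\begin{lemma}\label{lem:ladder}
The graph $K_{1,1,4}$ is a minor of $L_3$, and $K_{2,5}$ is not a minor of any $L_t$.
\end{lemma}
\begin{proof}
Contracting two disjoint edges between layers $1$ and $2$ of $L_3$ gives $K_{1,1,4}$.

Now let $X,Y$ be disjoint connected sets in $L_t$. We show that at most four disjoint connected sets outside $X\cup Y$ are adjacent to both. Every connected set meets an interval of layers. Suppose the intervals of $X$ and $Y$ intersect in $[i,j]$. Then $X\cup Y$ fills these layers, one of $X,Y$ starts in layer $i$, and one ends in layer $j$. So each of the other sets meets layer $i-1$ or layer $j+1$. If instead $X$ ends in layer $i$ and $Y$ starts later, each of the other sets meets layer $i$ or layer $i+1$.
\end{proof}

\section{Maximin Share Allocations on Graphs with Short Cycles}

\begin{theorem}\label{thm:exist}
If a graph of goods has no cycle longer than five, then an mms-allocation exists for every set of agents.
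\end{theorem}

We need one structural fact about such graphs.

\begin{lemma}\label{lem:edge}
A 2-connected graph with no cycle longer than five has an edge that lies in no matching of size three.
\end{lemma}
\begin{proof}
Let $C=c_1\dots c_\ell$ be a longest cycle. If $C$ contains all vertices, any edge will do, so assume it does not. Suppose some edge is disjoint from $C$. By Menger's theorem it lies on a path with at least three edges that meets $C$ exactly in its two ends. This gives a cycle of length at least $3+\lceil \ell/2\rceil>\ell$, a contradiction.

Thus a vertex outside $C$ has all its neighbors on $C$. It has at least two, and no two are consecutive. So $\ell\in\{4,5\}$ and its neighbors are exactly $c_{i-1}$ and $c_{i+1}$ for some $i$. Call such a $c_i$ \emph{duplicated}. Exchanging $c_i$ for the outside vertex gives a longest cycle that misses $c_i$, so $c_i$ also has degree two. Hence no two consecutive vertices are duplicated, and we may assume that the duplicated vertices are $c_2$ and possibly $c_4$.

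Now every edge has an end in $V(C)\setminus\{c_2,c_4\}$. If $\ell=4$, there is no matching of size three. If $\ell=5$, the edge $c_5c_1$ uses two of these three vertices and lies in no such matching.
\end{proof}

We prove a stronger, rooted form of the theorem. Fix a root $v$ of $G$ and a finite set $N$ of agents with threshold $1$. A \emph{plan} of agent $i$ consists of disjoint bundles $R_i,P_i^1,\dots,P_i^{k_i}$, where $k_i\ge0$, $v\in R_i$, and $i$ accepts each $P_i^j$. Its \emph{rank} is the pair $(k_i,u_i(R_i))$. Pairs are compared lexicographically.

A \emph{remainder} of a set $S\subseteq N$ is a bundle $R\ni v$ such that $S$ can be served in $G-R$. Given one plan for each agent, we say that $S$ \emph{settles} the plans if $S$ has a remainder and, for each $i\in N\setminus S$, some remainder $R$ of $S$ satisfies
\begin{equation}\label{eq:settle}
(|S|,u_i(R))\ \ge\ (k_i,u_i(R_i)).
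\end{equation}
The remainder $R$, and the way in which $S$ is served, may depend on $i$.

\begin{proposition}\label{prop:settle}
Let $G$ be connected, with no cycle longer than five. For every root, every set of agents and every choice of plans, some set of agents settles the plans.
\end{proposition}
\begin{proof}
We use induction on $|V|+|E|$. If $V=\{v\}$, take $S=\emptyset$.

\smallskip\noindent
\textbf{Case 1.} $G$ has a cut vertex $z$.

Write $G$ as the union of two smaller connected graphs $G_1,G_2$ whose vertex sets satisfy $V_1\cap V_2=\{z\}$ and $v\in V_2$. Let $Z_i$ be the bundle of the plan of $i$ that contains $z$, or $\{z\}$ if there is none. Suppose that $a_i$ of the bundles $P_i^j$ lie in $V_1\setminus\{z\}$. Together with $Z_i\cap V_1$ they form a plan in $G_1$ with root $z$. Let $S_1$ settle these plans.

For $i\notin S_1$, let $Y_i$ be a remainder of $S_1$ in $G_1$ of the largest value to $i$. Define $u_i'$ on $V_2$ to agree with $u_i$, except that $u_i'(z)=u_i(Y_i)$. Intersect $R_i$ and the other $k_i-a_i$ bundles $P_i^j$ with $V_2$, and evaluate them by $u_i'$. Only the bundle containing $z$ can lose value.
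\begin{itemize}
\item If $a_i=|S_1|$, no bundle loses value, because $u_i(Y_i)\ge u_i(Z_i\cap V_1)$.
\item If $a_i<|S_1|$ and $z$ lies in some $P_i^j$, discard that bundle. At least $k_i-|S_1|$ accepted bundles remain, and $R_i$ is unchanged.
\item If $a_i<|S_1|$ and $z$ lies in no $P_i^j$, more than $k_i-|S_1|$ accepted bundles remain.
\end{itemize}
In each case $i$ has a plan in $G_2$ of rank at least $(k_i-|S_1|,u_i(R_i))$. Let $S_2\subseteq N\setminus S_1$ settle these plans.

Take any disjoint bundles of $G_2$ owned by agents outside $S_1$. If $z$ lies in the bundle of agent $j$, add $Y_j$ to that bundle and serve $S_1$ in $G_1-Y_j$. Otherwise serve $S_1$ in $G_1-z$. Each owner's value under $u$ is now her former value under $u'$. Apply this to the agents of $S_2$, regarding any further agent $i$ as the owner of her remainder from (\ref{eq:settle}). It follows that $S_1\cup S_2$ settles the original plans.

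\smallskip
From now on $G-x$ is connected for every vertex $x$.

\smallskip\noindent
\textbf{Case 2.} Some agent $j$ accepts $\{x\}$ for a vertex $x\ne v$.

Every other agent $i$ has a plan in $G-x$ of rank at least $(k_i-1,u_i(R_i))$. Indeed, if $x\in R_i$, replace $R_i$ by $\{v\}$, and otherwise discard the bundle containing $x$, if there is one. If $S'$ settles these plans, then $S'\cup\{j\}$ settles the original ones.

\smallskip
From now on each $P_i^j$ has at least two vertices. Call an agent \emph{demanding} if at least three bundles of her plan, counting $R_i$, have two or more vertices. A demanding agent has $k_i\ge2$. Any other agent has a plan of rank at most $(2,u_i(v))$. So (\ref{eq:settle}) holds for her whenever $|S|\ge2$ and $S$ can be served in $G-v$.

\smallskip\noindent
\textbf{Case 3.} At least two agents are demanding.

Then $G$ is 2-connected. Let $e$ be the edge given by Lemma~\ref{lem:edge}. No bundle of a demanding agent's plan contains both ends of $e$, since two other bundles would extend $e$ to a matching of size three. So the plans of the demanding agents are plans in the connected graph $G-e$. Let a set $S$ of demanding agents settle them there. Either $S$ contains all demanding agents, or $|S|\ge k_i\ge2$ for one that is left out. In both cases $|S|\ge2$, so $S$ settles all plans.

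\smallskip\noindent
\textbf{Case 4.} At most one agent is demanding, and some two agents can be served in $G-v$.

Enlarge their two bundles to a split of $G-v$. A demanding agent values $G-v$ at $2$ or more, so she accepts one of the two bundles. If she is not one of their owners, let her replace the owner of that bundle. The two owners now settle all plans.

\smallskip\noindent
\textbf{Case 5.} No two agents can be served in $G-v$.

Suppose first that $k_j\ge2$ for some $j$. Split $G-v$ into two bundles $P,P'$ that $j$ accepts, with $P'$ adjacent to $v$. Then $V\setminus P$ is a remainder of $\{j\}$. Any other agent $i$ accepts neither $P$ nor $P'$, so $k_i\le1$. If $k_i=1$, then $u_i(V\setminus P)>u_i(V)-1\ge u_i(R_i)$. Thus $\{j\}$ settles the plans.

Suppose next that all $k_i\le1$. If all $k_i=0$, take $S=\emptyset$ and $R=V$. Otherwise, for each agent with $k_i=1$, let $\cF_i$ be the family of bundles $P\not\ni v$ that she accepts and whose complement is connected. By enlarging her plan we may assume that $P_i^1\in\cF_i$ and $R_i=V\setminus P_i^1$. Choose $j$ with $|\cF_j|$ as large as possible, and consider another agent $i$ with $k_i=1$. If $P_i^1\in\cF_j$, then $R_i$ is a remainder of $\{j\}$. If not, then by the choice of $j$ there is $P\in\cF_j\setminus\cF_i$. Its complement is a remainder of $\{j\}$, and it is worth more than $u_i(V)-1\ge u_i(R_i)$ to $i$. So $\{j\}$ settles the plans.
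\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Let there be $n$ agents. Ignore those with share $0$, and scale the other utility functions so that the shares equal $1$. Fix any root. A split attaining an agent's share is a plan of rank at least $(n-1,1)$. Let $S$ settle these plans. If an agent is left out of $S$, then $|S|=n-1$, she is the only one, and she accepts some remainder of $S$. In either case all agents can be served.
\end{proof}

\section{Complexity and Algorithms}

The problem $\Ex(\cG)$ is in $\Delta_2^P$ for every minor-closed class $\cG$ \cite{LT}. We first give a condition that places it in NP, and then turn to hardness.

\subsection{Membership in NP}

A \emph{bond} of $G$ is a split $(A,B)$ into two non-empty bundles, called its \emph{sides}. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:bonds}
For every $t$ there is $c$ such that a connected graph on $m$ vertices with no $K_{2,t}$ minor and no $L_t$ minor has at most $m^c$ bonds.
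\end{lemma}

Shares are known to be computable in polynomial time on trees \cite{PS}, ordinary ladders \cite{BLLS}, unicyclic graphs \cite{LT} and cacti \cite{BS}. We need this for the graphs of Lemma~\ref{lem:bonds}.

\begin{proposition}\label{prop:NP}
If a minor-closed class $\cG$ contains neither $K_{2,t}$ nor $L_t$ for some $t$, then $\Ex(\cG)$ is in NP.
\end{proposition}
\begin{proof}
We show that shares can be computed in polynomial time, so that a guessed allocation can be checked. After scaling $u$ to integers and using binary search, it suffices to decide whether $G$ has $n$ disjoint bundles of value at least a given $\theta>0$. Call such bundles accepted. All bonds can be listed in polynomial time per bond \cite{TSOA}, and so in polynomial time.

Fix a vertex $\rho$. For each vertex $z$, fix an order $K_1,K_2,\dots$ of the components of $G-z$ that do not contain $\rho$. Let $\cF$ consist of the pairs $(X,z)$ in which $X$ is the union of $\{z\}$, an initial sequence $K_1,\dots,K_i$ (possibly empty), and at most $t$ sides of bonds. This family has polynomial size.

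For $(X,z)\in\cF$ and $0\le k<n$ we compute a number $g(X,z,k)$, in order of increasing $|X|$. Put $g(\{z\},z,0)=u(z)$. In all other cases take the maximum of the quantities below, or $-\infty$ if there are none. The maximum is over all $j$ and all $(Y,z),(Y',z')\in\cF$ such that $Y,Y'$ partition $X$ and $zz'\in E$:
\[
g(Y,z,j)+g(Y',z',k-j),\qquad\text{and}\qquad g(Y,z,j)\ \text{ if }\ g(Y',z',k-j-1)\ge\theta .
\]
By induction, a finite $g(X,z,k)$ is the value of a bundle $R$ with $z\in R\subseteq X$ such that $X\setminus R$ contains $k$ disjoint accepted bundles. So $g(V,\rho,n-1)\ge\theta$ implies that the answer is yes.

Conversely, take a split into $n$ accepted bundles, and a spanning tree in which each of them induces a subtree. Root the tree at $\rho$, and let $T_z$ consist of $z$ and its descendants. We claim that the children $z_1,z_2,\dots$ of $z$ can be ordered so that $(X_j,z)\in\cF$ for every set $X_j=\{z\}\cup T_{z_1}\cup\dots\cup T_{z_j}$.

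Each component of $G[T_z]-z$ is a union of sets $T_{z_j}$. The components with no neighbor in $V\setminus T_z$ are exactly $K_1,K_2,\dots$. The others are adjacent both to $z$ and to the connected set $V\setminus T_z$, so there are fewer than $t$ of them. List the children component by component, beginning with $K_1,K_2,\dots$, so that within each component every initial union is connected. A connected union of sets $T_{z_j}$ is a side of a bond, since its complement is connected in the tree. This proves the claim.

Let $R$ be the bundle of the split containing $z$, and let $k$ be the number of other bundles inside $X_j$. Induction along the tree gives $g(X_j,z,k)\ge u(R\cap X_j)$. In particular, $g(V,\rho,n-1)\ge\theta$.
\end{proof}

\subsection{Cycles}\label{sec:cycles}

\begin{theorem}\label{thm:cycle}
Deciding whether an mms-allocation exists on a cycle is NP-complete. Moreover, for utilities in $\{0,1,2,3\}$ it is NP-hard to distinguish instances with an mms-allocation from instances in which every allocation gives some agent at most $3/4$ of her (positive) share.
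\end{theorem}

We reduce from satisfiability of CNF formulas in which each variable occurs in exactly three clauses, twice positively and once negatively. This is NP-hard by the argument of Tovey \cite{Tov}. Duplicate every clause, give each occurrence of a variable its own copy, join the copies by a cycle of implications, and reverse signs where necessary.

Let $\varphi$ be such a formula, with $\nu\ge1$ variables and $c$ clauses. Put $q=\nu+c$ and $n=3q$. The cycle $C$ consists of $q$ consecutive \emph{sections}, each with seven goods $r,r',a,a',y,b,b'$ in this order. Each variable is assigned its own section. There are $q$ \emph{blockers}, one agent for each clause, and $2q-c$ \emph{fillers}. Note that there are more than $q$ fillers.

Fillers and blockers value every section as in Figure~\ref{fig:cycle}. These two rows come from an example in \cite{LT}. A clause agent values a section as a blocker does, unless its variable occurs in her clause. In that case she uses the row of that occurrence.

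\begin{figure}[ht]
\centering
\begin{tabular}{|l|ccccccc|}
\hline
 & $r$ & $r'$ & $a$ & $a'$ & $y$ & $b$ & $b'$\\ \hline
filler & 3&1&2&2&0&1&3\\
blocker & 3&3&1&2&0&2&1\\ \hline
first positive occurrence & 3&3&1&3&0&1&1\\
second positive occurrence & 3&3&1&1&1&2&1\\
negative occurrence & 3&3&1&2&1&1&1\\ \hline
\end{tabular}
\caption{Utilities on one section.}\label{fig:cycle}
\end{figure}

Call the $2n$ goods other than the $y$'s \emph{major}. They can be divided into consecutive pairs in two ways. The \emph{inner} pairs are $\{r,r'\}$, $\{a,a'\}$, $\{b,b'\}$. The \emph{outer} pairs are $\{r',a\}$, $\{a',b\}$, and $b'$ with the next $r$.

Every agent values $C$ at $4n$. A filler values each inner pair at $4$. Every other agent values each outer pair at $4$, counting $y$ with $\{a',b\}$. So all shares equal $4$, and we take $4$ as the threshold. Let $P$ be the path obtained from $C$ by deleting the edge between the last and the first section.

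\begin{lemma}\label{lem:sat}
If $\varphi$ is satisfiable, the $n$ agents can be served in $P$. Conversely, $\varphi$ is satisfiable if
\begin{enumerate}
\item[(a)] the $n$ agents can be served in $C$, or
\item[(b)] some $n$ agents, chosen from the given ones and any number of additional blockers, can be served in $P$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the bundles whose major goods are $\{a,a'\}$ or $\{b,b'\}$. A blocker accepts none of them. A clause agent accepts one only in the section of one of her variables. She does so exactly when it contains
\begin{itemize}
\item $\{a,a'\}$, for the first positive occurrence;
\item $\{y,b,b'\}$, for the second positive occurrence;
\item $\{a,a',y\}$, for the negative occurrence.
\end{itemize}
The first two sets are disjoint, and each meets the third. Given a satisfying assignment, each clause agent takes the set of one of her true literals. The blockers take the pairs $\{r,r'\}$, and the fillers take the remaining inner pairs.

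For the converse, note that nobody accepts a bundle with fewer than two major goods. So each of the $n$ bundles has exactly two, and these pairs are either all inner or all outer. They cannot be outer in (b), because of the deleted edge. They cannot be outer in (a) either, because fillers accept only $q$ of the outer pairs, even with the goods $y$, and there are more than $q$ fillers.

So the pairs are inner. The $2q$ pairs $\{a,a'\}$ and $\{b,b'\}$ go to agents who are not blockers, and there are exactly $2q$ such agents. Hence every clause agent holds one of the sets listed above. Make a variable false if the agent of its negative occurrence holds $\{a,a',y\}$ in its section, and true otherwise. This assignment satisfies every clause.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
Membership in NP is proved in \cite{LT}. By Lemma~\ref{lem:sat}, an mms-allocation exists if $\varphi$ is satisfiable. Otherwise every allocation gives some agent less than $4$, and so at most $3$.
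\end{proof}

\subsection{Traps}

Deciding whether agents with prescribed thresholds can be served is often hard. The obstacle to using this is that shares are not prescribed. We overcome it with a fixed gadget that raises the shares of some agents without making room for another agent.

A \emph{trap} is a connected graph $T$ with \emph{special} utility functions $s_1,\dots,s_k$, where $k\ge2$, and an \emph{ordinary} utility function $o$, all rational, such that:
\begin{enumerate}
\item[(T1)] $\mms^{(k)}(T,s_j)=1$ for every $j$;
\item[(T2)] $\mms^{(k-1)}(T,o)\ge1$;
\item[(T3)] no $k$ agents with threshold $1$ can be served in $T$, if each $s_j$ is used by at most one of them and the others use $o$.
\end{enumerate}

\begin{lemma}\label{lem:traps}
Both $C_8$ and $\Gamma$ can be made into traps.
\end{lemma}
\begin{proof}
On the cycle with vertices $1,\dots,8$, take $k=4$ and
\begin{gather*}
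s_1=s_2=\tfrac15(4,1,3,2,2,3,1,4),\qquad s_3=s_4=\tfrac15(4,4,1,3,2,2,3,1),\\
o=\tfrac16(3,3,2,2,2,2,2,2).
\end{gather*}
The special functions are those of an example in \cite{LT}. Each has total $4$ and values all edges of one perfect matching at $1$, which gives (T1). The split $12,345,678$ gives (T2). Nobody accepts a single good, so four accepted bundles would form a perfect matching. In one matching, the three edges $34,56,78$ are accepted only under $s_1,s_2$. In the other, $23,45,67$ are accepted only under $s_3,s_4$. This gives (T3).

On $\Gamma$, put $w(x_i)=25$, $w(a_i)=5$ and $w(b_i)=10$. For $\alpha,\beta\in\{0,1\}$, let $\Pi_{\alpha\beta}$ be the split into the bundles $\{x_i,a_{i-\alpha},b_{i-\beta}\}$. Each of them has weight $40$. For $i=1,2,3$ define
\[
\sigma_{\alpha\beta}(a_i)=5+(-1)^\alpha(i-2),\qquad \sigma_{\alpha\beta}(b_i)=10+(-1)^\beta(i-2),
\]
and choose $\sigma_{\alpha\beta}(x_i)$ so that each bundle of $\Pi_{\alpha\beta}$ has value $40$. Take $k=3$, the special functions $\sigma_{00}/40$, $\sigma_{01}/40$, $\sigma_{10}/40$, and $o=w/55$. Condition (T1) is clear. The bundle $\{x_1,a_1,b_1,a_3,b_3\}$ and its complement give (T2).

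Suppose three agents are served. An accepted bundle contains some $x_i$, so each of the three contains exactly one. Such a bundle differs from the corresponding bundle of $\Pi_{\alpha\beta}$ in at most four goods, and on each of these $\sigma_{\alpha\beta}$ and $w$ differ by at most $1$. So its $\sigma_{\alpha\beta}$-value is within $4$ of its weight, which is a multiple of $5$. Hence each of the three bundles has weight at least $40$. The total weight is $120$, so they form a split, each has weight exactly $40$, and no owner is ordinary.

Let $\lambda_i$ be the weight of the part of $\{a_i,b_i\}$ that goes with $x_{i+1}$. The bundle of $x_i$ has weight $40-\lambda_i+\lambda_{i-1}$, so all $\lambda_i$ are equal. The split is therefore some $\Pi_{\alpha'\beta'}$. Starting from $\Pi_{\alpha\beta}$, switching either index changes the $\sigma_{\alpha\beta}$-values of the bundles of $x_1,x_2,x_3$ by $2,-1,-1$. So the bundles of $x_2$ and $x_3$ are both accepted only under $\sigma_{\alpha'\beta'}$, which at most one agent uses. This is a contradiction.
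\end{proof}

In particular, the three special agents on $\Gamma$ have no mms-allocation. Thus ``five'' cannot be replaced by ``six'' in Theorem~\ref{thm:exist}.

Fix a trap $T$, and fix $\varepsilon\in(0,1)$ such that no set has $o$-value strictly between $1-\varepsilon$ and $1$. Consider $p\ge2$ agents on a connected graph $F$, each labelled in one of two ways.
\begin{itemize}
\item A \emph{full} agent has $1-\varepsilon<\mms^{(p)}(F,u_i)\le1$. Her threshold is $\mu_i=\mms^{(p)}(F,u_i)$.
\item A \emph{short} agent has $\mms^{(p)}(F,u_i)\le1\le\mms^{(p-1)}(F,u_i)$. Her threshold is $\mu_i=1$.
\end{itemize}

\begin{lemma}\label{lem:amplify}
Suppose we are given such agents, with a designated short agent $z$. In polynomial time, and without knowing the thresholds, we can construct an instance on a graph $G$ such that:
\begin{enumerate}
\item[(a)] every block of $G$ is an edge, a block of $F$ or a block of $T$;
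\item[(b)] if the $p$ agents can be served in $F$, the instance has an mms-allocation;
\item[(c)] if the instance has an mms-allocation, then some $p$ agents, chosen from the given ones and copies of $z$, can be served in $F$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\ell\ge1$ agents be short. Take $F$, disjoint copies $T_0,\dots,T_\ell$ of $T$, and a new vertex $h$ joined to one vertex of each of these graphs. This is $G$, and (a) holds.

Add copies of $z$ until there are $k(\ell+1)$ short agents. Divide them into groups $N_0,\dots,N_\ell$ of size $k$, placing one original short agent in each of $N_1,\dots,N_\ell$. The members of $N_j$ value $T_j$ by $s_1,\dots,s_k$, one function each. All other agents value $T_j$ by $o$. Everyone values $h$ at $1$ and keeps her values on $F$. The number of agents is
\[
n=p-\ell+k(\ell+1)=p+(\ell+1)(k-1)+1 .
\]

We claim that the share of each agent $i$ is $\mu_i$. A full agent has $n$ disjoint bundles worth at least $\mu_i$, namely $\{h\}$, $p$ bundles in $F$, and $k-1$ in each trap. A short agent has one fewer in $F$ and one more in the trap of her group.

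Now consider disjoint bundles worth more than $\mu_i$ to $i$. At most one contains $h$, and at most $p-1$ lie in $F$. At most $k-1$ lie in any trap. For a special function this follows from (T1), and for $o$ from (T3) and the choice of $\varepsilon$. So there are at most $n-1$ such bundles, and the claim follows.

For (b), serve the original agents in $F$, and give $h$ to a member of $N_0$. Each group $N_j$ has $k-1$ members left. They are ordinary in $T_{j+1}$ (indices modulo $\ell+1$), so (T2) serves them there.

For (c), consider an mms-allocation. A bundle inside a trap is worth at least $1$ to its owner, by the choice of $\varepsilon$. By (T3), each trap contains at most $k-1$ bundles. Only one bundle contains $h$, so at least $p$ lie in $F$.
\end{proof}

\begin{proposition}\label{prop:NPhard}
If an addable class $\cG$ contains $C_8$ or $\Gamma$, then $\Ex(\cG)$ is NP-hard.
\end{proposition}
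\begin{proof}
Apply Lemma~\ref{lem:amplify} to the path $P$ and the $n$ agents of Section~\ref{sec:cycles}, with all utilities divided by $4$. Every agent values $P$ at $n$. The inner pairs show that the fillers are full, with threshold $1$. The $n-1$ outer pairs that survive in $P$ show that all other agents are short. Let $z$ be a blocker. The resulting graph is in $\cG$. By Lemma~\ref{lem:sat}, it has an mms-allocation if and only if $\varphi$ is satisfiable.
\end{proof}

\subsection{Beyond NP}

We reduce from the following problem.

\smallskip\noindent
\textsc{Closest-Sum}: Given positive integers $w_1,\dots,w_d$ with sum $W$ and an integer $\tau$ with $0\le\tau\le W$, let $\delta=\min_S|w(S)-\tau|$, where $S$ ranges over subsets of $\{1,\dots,d\}$. Decide whether some $S$ satisfies
\begin{equation}\label{eq:closest}
1\notin S\qquad\text{and}\qquad \tau-\delta\le w(S)\le\tau .
\end{equation}

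\begin{lemma}\label{lem:closest}
\textsc{Closest-Sum} is $\Delta_2^P$-hard.
\end{lemma}
\begin{proof}
Krentel \cite{Kre} proved that it is $\Delta_2^P$-hard to decide whether a formula has a lexicographically largest satisfying assignment in which the last variable is true. Adding the all-false assignment as a solution does not change the answer. Convert the formula to 3-CNF, placing the auxiliary variables last in the order. We obtain a satisfiable formula in variables $\xi_1,\dots,\xi_\nu$, and we ask whether a designated variable is true in its largest satisfying assignment.

The standard reduction to \textsc{Subset-Sum} \cite[Section 34.5.5]{CLRS} gives positive integers $v_1,\dots,v_d$ and a target $\tau_0$. Each literal has its own index, and the remaining indices are slack. A set with $v(S)=\tau_0$ contains exactly one literal of each variable, and the assignments arising in this way are exactly the satisfying ones. Let index $1$ be the negation of the designated variable.

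Put $w_j=2^{\nu+1}v_j$, and add $2^{\nu-i}$ if $j$ is the literal $\xi_i$. Put $\tau=2^{\nu+1}\tau_0+2^\nu-1$. Then $\tau\le W$. If $v(S)\neq\tau_0$, then $|w(S)-\tau|>2^\nu$. If $v(S)=\tau_0$, then $0\le\tau-w(S)<2^\nu$, and $w(S)$ increases with the lexicographic order of the assignment. So the sets attaining $\delta$ are exactly the solutions that encode the largest satisfying assignment, and they have $w(S)\le\tau$. The lemma follows.
\end{proof}

A \emph{splitter} is a connected graph with distinct vertices $x,x'$, its \emph{terminals}, and $y_1,\dots,y_d$, its \emph{items}, with the following property. For every $S\subseteq\{1,\dots,d\}$, some bond separates $x$ from $x'$ and has exactly the items indexed by $S$ on the side of $x$. Clearly $K_{2,d}$ is a splitter. So is $L_d$, with layer $0$ as the terminals and one item in each other layer. Below, vertices of a splitter that are neither terminals nor items have value $0$.

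\begin{proposition}\label{prop:delta}
Let $\cG$ be a minor-closed class containing all graphs $K_{2,t}$ or all graphs $L_t$. Then $\Ex(\cG)$ is $\Delta_2^P$-hard if
\begin{enumerate}
\item[(a)] $\cG$ is addable and contains $C_8$ or $\Gamma$, or
\item[(b)] $\cG$ is closed under subdividing edges.
\end{enumerate}
\end{proposition}
\begin{proof}
Take an instance of \textsc{Closest-Sum}, and note that $\delta\le W$. Let $F$ be $K_{2,d}$ or $L_d$, from whichever family $\cG$ contains.

\smallskip
(a) Fix a trap in $\cG$ and its $\varepsilon$. Choose an integer $M>\max(2W,W/\varepsilon)$. We define two agents on $F$. The first has
\[
u(x)=1-\frac{\tau}{M},\qquad u(x')=1-\frac{W-\tau}{M},\qquad u(y_j)=\frac{w_j}{M}.
\]
If a bond separates the terminals and has item set $S$ on the side of $x$, its sides are worth $1\pm(w(S)-\tau)/M$. Any other 2-split has a bundle worth at most $W/M<1/2$. So $\mms^{(2)}(F,u)=1-\delta/M$, and this agent is full.

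The second agent, $z$, values $x'$ at $M$, $y_1$ at $M+w_1$, every other $y_j$ at $w_j$, and $x$ at $0$, all divided by $2M+W-\tau$. She accepts a bundle exactly when it contains $x'$ and $y_1$ and its items have weight at least $W-\tau$. She accepts the whole of $F$ but no two disjoint bundles, so she is short.

Two copies of $z$ cannot both be served in $F$. Suppose that $z$ and the first agent are served, and let $S$ index the items of the first agent. Then $1\notin S$ and $w(S)\le\tau$. The first agent does not hold $x'$, so she reaches $1-\delta/M$ only if $w(S)\ge\tau-\delta$. Thus (\ref{eq:closest}) holds. Conversely, if $S$ satisfies (\ref{eq:closest}), the corresponding bond serves both agents. Lemma~\ref{lem:amplify} with $p=2$ completes the reduction.

\smallskip
(b) Take a cycle with two sections as in Section~\ref{sec:cycles}. Replace the good $y$ of the first section by the splitter $F$, identifying $x$ with $a'$ and $x'$ with $b$. This graph is a subdivision of $K_{2,d+1}$ or of a subgraph of $L_{d+1}$, so it is in $\cG$.

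There are six agents: two blockers, three fillers, and an agent $z$. They use the rows of Figure~\ref{fig:cycle}, with $z$ using the blocker row, and the blockers value the items at $0$. Choose an integer $M>2W$, and make the following changes in the first section:
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & $a'$ & $y_1$ & $y_j$, $j>1$ & $b$\\ \hline
filler & $2-\tau/M$ & $w_1/M$ & $w_j/M$ & $1-(W-\tau)/M$\\
$z$ & $1-\tau/M$ & $1+w_1/M$ & $w_j/M$ & $2-(W-\tau)/M$\\ \hline
\end{tabular}
\end{center}
The major goods are the twelve goods $r,r',a,a',b,b'$ of the two sections. The blockers and $z$ have share $4$, attained by the outer pairs with the splitter joined to $\{a',b\}$.

A bundle with fewer than two major goods is worth less than $4$ to everyone, and at most $3$ to a filler. A filler also values four of the six outer pairs at no more than $3$, even with the splitter. In a split by inner pairs she values four bundles at $4$. She values the other two at $4\pm(w(S)-\tau)/M$, where $S$ indexes the items that go with $a'$. So her share is $4-\delta/M>3$.

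As there are three fillers, an mms-allocation must use the inner pairs. The blockers must take the two pairs $\{r,r'\}$. The only other bundle that can satisfy $z$ is that of $\{b,b'\}$ in the first section. It does so exactly when $1\notin S$ and $w(S)\le\tau$. The pair $\{a,a'\}$ of the first section then goes to a filler, who is satisfied exactly when $w(S)\ge\tau-\delta$. The two remaining pairs satisfy the other two fillers. So an mms-allocation exists if and only if some $S$ satisfies (\ref{eq:closest}).
\end{proof}

\section{The Classification}

\begin{theorem}\label{thm:class}
Let $\cG$ be a minor-closed class that is addable or closed under subdividing edges.
\begin{enumerate}
\item[(i)] If $C_6\notin\cG$, then every instance on a connected graph in $\cG$ has an mms-allocation.
\item[(ii)] If $\cG$ contains $C_8$ or $\Gamma$, then $\Ex(\cG)$ is NP-complete when there is a $t$ such that $\cG$ contains neither $K_{2,t}$ nor $L_t$. Otherwise it is $\Delta_2^P$-complete.
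\end{enumerate}
These cases cover every such class except the addable classes of circumference $6$ or $7$ that do not contain $\Gamma$.
\end{theorem}
\begin{proof}
Part (i) is Theorem~\ref{thm:exist}. In (ii), suppose first that such a $t$ exists. Membership in NP is Proposition~\ref{prop:NP}. Hardness is Proposition~\ref{prop:NPhard} if $\cG$ is addable. If $\cG$ is closed under subdivision, it contains all cycles, and hardness is Theorem~\ref{thm:cycle}.

If no such $t$ exists, then $\cG$, being minor-closed, contains all $K_{2,t}$ or all $L_t$. Proposition~\ref{prop:delta} gives hardness, and membership in $\Delta_2^P$ is proved in \cite{LT}.

Finally, a class that contains $C_6$ but not $C_8$ has circumference $6$ or $7$ and is not closed under subdivision.
\end{proof}

For a single excluded minor there are no exceptions.

\begin{theorem}\label{thm:H}
Let $H$ be a 2-connected graph and let $\cG$ be the class of $H$-minor-free graphs.
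\begin{enumerate}
\item[(i)] If $H\in\{C_3,C_4,C_5,C_6\}$, then every instance on a connected graph in $\cG$ has an mms-allocation.
\item[(ii)] If $H\in\{K_{2,3},K_{2,4},K_{1,1,2},K_{1,1,3},K_{1,1,4}\}$, then $\Ex(\cG)$ is NP-complete.
\item[(iii)] For every other $H$, $\Ex(\cG)$ is $\Delta_2^P$-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
The class is addable, and in case (i) it does not contain $C_6$. In the other cases it contains $C_8$, unless $H$ is $C_7$ or $C_8$, and then it contains $\Gamma$. So Theorem~\ref{thm:class}(ii) applies.

Each graph in (ii) is a subgraph of $K_{1,1,4}$, which is a minor of $K_{2,5}$ and, by Lemma~\ref{lem:ladder}, of $L_5$. This proves (ii).

In (iii), if $H$ is not a minor of any $K_{2,t}$, then $\cG$ contains all of these graphs. Otherwise $H$ has a vertex cover of size two. Being 2-connected, it is $K_{2,s}$ or $K_{1,1,s}$. Since $K_{1,1,1}=C_3$ and $K_{2,2}=C_4$, and $H$ is not listed in (i) or (ii), we have $s\ge5$. By Lemma~\ref{lem:ladder}, $\cG$ then contains all $L_t$.
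\end{proof}

\section{Conclusions}

On graphs excluding a 2-connected minor, deciding whether an mms-allocation exists is trivial, NP-complete or $\Delta_2^P$-complete, and the excluded graph tells us which. Two separate features are responsible. A trap, which may have only eight or nine vertices, allows the agents to be promised more than the graph can deliver. Large splitters make the promises themselves hard to compute. Splitters alone do not make the decision hard, since Theorem~\ref{thm:exist} applies to every $K_{2,t}$.

We have not classified the addable classes of circumference $6$ or $7$ that omit $\Gamma$. This would follow if every addable class containing a counterexample also contained a trap, because Propositions~\ref{prop:NPhard} and~\ref{prop:delta}(a) use nothing else about $C_8$ and $\Gamma$. The classification of arbitrary minor-closed classes also remains open. Finally, our $\Delta_2^P$-hardness proofs use large numbers, and it would be interesting to know the classification for utilities written in unary.

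\section*{Appendix -- Proof of Lemma~\ref{lem:bonds}}

Ding \cite{Ding96} studied the corresponding counting problem for circuits. The auxiliary graph in Step 1 below, and the role of crossing edges between two paths, appear in his work on $K_{2,t}$-minor-free graphs \cite{Ding17}.

We use two results of Robertson and Seymour \cite{RS}. First, graphs excluding a fixed planar minor, such as $K_{2,t}$, have bounded treewidth. Second, suppose that a family of connected vertex sets in a graph of treewidth at most $\omega$ has no $s$ pairwise disjoint members. Then some set of at most $s(\omega+1)$ vertices meets all its members.

We may assume that $t\ge3$. \emph{Bounded} means bounded by a function of $t$. We encode each bond by a bounded number of vertices and bits, and show that the code determines the bond.

\smallskip\noindent
\textbf{Step 1. Rails.}
Fix a bond $(A,B)$, and let $D$ be the set of ends of the edges between $A$ and $B$. Let $J$ be the graph on $D$ in which two vertices are adjacent if $G$ joins them by a path with no inner vertex in $D$. Such a path is a single $A$--$B$ edge or lies within one side. The graphs $J_A=J[D\cap A]$ and $J_B=J[D\cap B]$ are connected.

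No tree in $J_A$ has $t$ or more leaves. Otherwise its inner vertices, with the interiors of the paths representing its edges, would form a connected subset of $A$ adjacent to all the leaves. The leaves are also adjacent to $B$, so $G$ would have a $K_{2,t}$ minor.

Hence $J_A$ has maximum degree less than $t$ and fewer than $t$ vertices of degree one. It also has a bounded number of vertices of degree at least three. Otherwise we could choose $t$ of them at pairwise distance at least three, and extend their disjoint stars to a spanning tree with more than $t$ leaves. The same statements hold for $J_B$.

Let $Z_0$ consist of the vertices of $J_A$ and $J_B$ whose degree there is not two, and one arbitrary vertex from each of these graphs. This set has bounded size. The components of $J_A-Z_0$ and $J_B-Z_0$ are induced paths of $J$, and their number is bounded. We call them \emph{rails} and orient each of them.

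The neighbors of a component of $G-D$ form a clique of $J_A$ or of $J_B$. At most two of them lie outside $Z_0$, because rails contain no triangles. So the paths of $G$ representing distinct edges of $J-Z_0$ are internally disjoint. In particular, $J-Z_0$ is a minor of $G$.

\smallskip\noindent
\textbf{Step 2. Tangled sets.}
Two disjoint edges between rails $P$ and $Q$ are \emph{parallel} if their ends appear in the same order on both rails, and \emph{crossing} otherwise. A connected set $K$ in $J-Z_0$ is \emph{tangled} if it meets at least three rails, or if it meets exactly two and $J[K]$ contains both a parallel pair and a crossing pair. We claim that the number of pairwise disjoint tangled sets is bounded.

Suppose $K$ meets at least three rails, and divide it into maximal subpaths of rails. One of these subpaths has neighbors on two other rails, since otherwise connectivity would confine $K$ to two rails. If $t$ disjoint sets gave the same two other rails, we would have a $K_{2,t}$ minor. This bounds the number of disjoint tangled sets of the first kind.

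Now let $K_1,\dots,K_s$ be disjoint tangled sets meeting exactly the rails $P$ and $Q$. The \emph{span} of $K_j$ on $P$ is the smallest subpath of $P$ containing $K_j\cap P$. No vertex $x$ of $P$ lies in $t+1$ spans. Otherwise $t$ of the sets would avoid $x$ and meet both components of $P-x$. Each would contain a path between these components whose interior is non-empty and lies on $Q$, giving a $K_{2,t}$ minor.

The spans on $P$ can therefore be divided into $t$ families of pairwise disjoint subpaths, and likewise on $Q$. So at least $s/t^2$ of the sets have disjoint spans on both rails. If $s>t^4$, the Erd\H{o}s--Szekeres theorem gives $t$ of them that appear in the same order on both rails, possibly after reversing $Q$. Each contains a crossing pair, whichever way $Q$ is oriented. Cut each rail at an edge between the two ends of each of these $t$ pairs, and contract the $t+1$ resulting pieces of each rail. This gives an $L_t$ minor. Hence $s\le t^4$, and the claim follows.

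By the two results from \cite{RS}, there is a set $Z$ of bounded size, with $Z_0\subseteq Z\subseteq D$, that meets every tangled set. Call the components of $J_A-Z$ and $J_B-Z$ \emph{segments}. They are subpaths of rails, and their number is bounded. The \emph{code} of the bond lists the vertices of $Z$ and the pair of ends of each segment, together with the side of each listed vertex.

\smallskip\noindent
\textbf{Step 3. The code determines the bond.}
Let $(A',B')$ be a bond with the same code. By the last paragraph of Step 1, applied to $(A',B')$, its segments give disjoint paths in $G-Z$. These paths join the listed pairs, and each lies in the listed side of $(A',B')$. Keeping only their vertices in $D$, we obtain disjoint paths in $J-Z$ that join the same pairs. We show that they are the segments of $(A,B)$.

Let $K$ be a component of $J-Z$. It is not tangled. If it lies in one rail, it is a single segment, and there is nothing to prove. Otherwise it lies in two rails $P$ and $Q$, and after reversing $Q$ if necessary it contains no crossing pair. In $P$ and $Q$, replace each segment contained in $K$ by the new path with the same ends. This gives disjoint paths $P'$ and $Q'$ with the same ends as $P$ and $Q$.

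Place the vertices of $P$ in order, followed by those of $Q$ in reverse order, on a circle. Drawn as chords, the edges of $P$, of $Q$ and of $J[K]$ do not cross. Suppose $P'$ contains a vertex $y$ of $Q$. Then $y$ is not an end of $Q$, and the part of $P'$ from its first vertex to $y$ separates the two ends of $Q$ in the disc. So $Q'$ meets $P'$, a contradiction. Thus $P'$ stays in $P$, and $P'=P$ because $P$ is an induced path. Similarly $Q'=Q$.

It follows that $D\cap A\subseteq A'$ and $D\cap B\subseteq B'$. Every path from $A$ to $B$ meets $D\cap B$, and $A'$ is connected, so $A'\subseteq A$. In the same way $B'\subseteq B$, and the two bonds are equal. There are polynomially many codes, which proves the lemma. \qed

\end{document}
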